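# When does minimizing an estimated mean squared error select an efficient estimator of an average causal effect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing parameters, and causal effect estimators more generally, are often chosen by fitting a pilot outcome model and minimizing the mean squared error that each candidate would have if the pilot were true. Double smoothing and plasmode simulation are of this kind. We determine when the selected estimator is efficient. For local linear imputation with two bandwidths, double smoothing with the customary pilot converges only at rate $n^{-2/5}$ on an open set of smooth models. No accurate pilot is safe: for every pilot attaining the minimax rate there is a library of candidates, one of them efficient, from which the selected estimator inherits the pilot's full nonparametric error. We find the sharp trade-off between the two errors. Varying the pilot over a finite-dimensional space does not help unless the space contains the inverse propensity weights. That condition is also sufficient. If the simulated regression is varied in this one direction and the simulated noise is inflated, then under the usual $n^{-1/4}$ conditions selection gives an efficient estimator from any library containing one good linear candidate. With sample splitting, the other candidates may be arbitrary algorithms, in any number.

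## 1 Introduction

A nonparametric estimator of an average causal effect has to be tuned, and the tuning that is best for the regression curves is generally not best for their average (Cheng, 1994). Imbens, Newey and Ridder (2005) therefore proposed minimizing an estimate of the mean squared error (MSE) of the average. Häggström and de Luna (2013) proposed choosing the treated and control bandwidths jointly, by minimizing the exact MSE with pilot fits in place of the unknown curves. This double smoothing method, which adapts Härdle, Hall and Marron (1992), did well in their simulations, but the distribution of the resulting estimator was not derived. The same principle is used widely outside bandwidth selection. Plasmode simulation (Franklin et al., 2014), empirical Monte Carlo studies (Huber, Lechner and Wunsch, 2013), synth-validation (Schuler et al., 2017) and generative benchmarks (Athey et al., 2024) all rank estimators in a world fitted to the data. Can the winner be trusted on the real data?

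Our main contribution is a necessary and sufficient condition, for simulations that keep the covariates and treatments fixed. *Selection is efficient for all libraries of candidates exactly when the simulated regressions vary in the direction of the inverse propensity weights* (Corollary 2). Three results lead to it. Theorem 1 gives the asymptotics of double smoothing and shows that it can fail to be $\sqrt n$-consistent in a fixed smooth model. Theorem 2 shows that no rate-optimal pilot removes the problem, and gives the sharp relation between pilot accuracy and the error after selection. Theorem 3 gives a valid criterion. For linear estimators it needs only two simulation designs, and its key hypothesis can be checked in the simulation itself.

Advani, Kitagawa and Słoczyński (2019) showed that a simulator which misrepresents biases or variances can misrank estimators. Related warnings are given by Shaw et al. (2025), Karim (2026) and arXiv:2612.08084. These papers concern rankings or the validity of the simulated sampling distribution. We study the selected estimator, and allow the simulator to be consistent at the optimal rate. Brookhart and van der Laan (2006) and Rothenhäusler (2020) take a different route, comparing the candidates with a trusted benchmark estimate.

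Several ideas are borrowed. Arai and Ichimura (2018) observed that two bandwidths can cancel each other's leading bias in regression discontinuity designs. Theorem 2 builds on the incompatibility of minimax estimation with uniform plug-in properties (Bickel and Ritov, 2003; see also Derumigny and Schmidt-Hieber, 2023). The direction in Theorem 3 is the least favourable one of Stein (1956) and Hájek (1972), also used in targeted maximum likelihood (van der Laan and Rubin, 2006). Schuler et al. (2017) proposed, on heuristic grounds, varying the simulated effect size.

Section 2 describes the model, Section 3 states the results and Section 4 concludes. Proofs are in the Appendix.

## 2 Model and estimation

### 2.1 Potential outcomes and efficiency

We observe independent copies $(x_i,z_i,y_i)$, $i=1,\dots,n$, of covariates, a binary treatment and an outcome. Treatment is unconfounded, and $p_1(x)=\Pr(z=1\mid x)$ and $p_0=1-p_1$ are bounded away from zero. We assume
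$$y_i=\beta_{z_i}(x_i)+\varepsilon_i ,$$
where $\beta=(\beta_0,\beta_1)$ is bounded. The errors are i.i.d., sub-Gaussian and independent of the *design* $(x_i,z_i)_{i\le n}$, with mean zero and variance $\sigma^2>0$. The target is $\tau=E\{y(1)-y(0)\}=E\{\beta_1(x)-\beta_0(x)\}$.

A pair of functions $\phi=(\phi_0,\phi_1)$ also denotes the vector $(\phi_{z_i}(x_i))_{i\le n}$. Write
$$\langle u,v\rangle_n=\frac1n\sum_iu_iv_i,\qquad \langle\phi,\chi\rangle=E\{\phi_z(x)\chi_z(x)\},$$
with norms $\|\cdot\|_n$ and $\|\cdot\|$. Pairs equal almost surely are identified. Also put
$$\tau_n(\phi)=\frac1n\sum_i(\phi_1-\phi_0)(x_i),\qquad |\phi|_n^2=\frac1n\sum_i(\phi_0^2+\phi_1^2)(x_i).$$
The inverse propensity weights $\alpha=(-1/p_0,\,1/p_1)$ satisfy $E\tau_n(\phi)=\langle\alpha,\phi\rangle$. We call an estimator *efficient* if
$$\hat\tau=\tau_n(\beta)+\langle\alpha,\varepsilon\rangle_n+o_p(n^{-1/2}).\tag{1}$$
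It is then asymptotically normal with the variance bound of Hahn (1998).

### 2.2 Estimating average causal effects

A *linear* estimator is $\hat\tau_w=\langle w,y\rangle_n$, where the weights $w$ do not depend on the outcomes. Matching, weighting and imputation with a linear smoother are examples. If the regression were $\phi$, its bias for $\tau_n(\phi)$ given the design would be
$$B_w(\phi)=\langle w,\phi\rangle_n-\tau_n(\phi)=\langle w-\alpha,\phi\rangle_n+B_\alpha(\phi).\tag{2}$$
For fixed $\phi$, $B_\alpha(\phi)$ is a centred sample mean with variance $O(\|\phi\|^2/n)$.

Our leading example is local linear imputation, $\hat\tau_h=\tau_n(\hat\beta_0^{h_0},\hat\beta_1^{h_1})$, with a scalar covariate, a kernel $K$ and bandwidths $h=(h_0,h_1)$. Its weights are denoted $w_h$. The value $h_j=\infty$ gives the least squares line.

## 3 Selection of smoothing parameters

### 3.1 Mean squared errors

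The exact conditional MSE of $\hat\tau_w$ is $M(w)=\sigma^2\|w\|_n^2/n+B_w(\beta)^2$. Given a pilot $\tilde\beta$ and a *library* of candidates, we consider minimizing
$$\widehat M(w)=\nu^2\|w\|_n^2+\int B_w(\tilde\beta+\phi)^2\,Q(d\phi).\tag{3}$$
This is the MSE in a simulation with regression $\tilde\beta+\phi$, where $\phi\sim Q$, and noise variance $n\nu^2$. Double smoothing is the case $\nu^2=\sigma^2/n$ with $Q$ concentrated at zero. All selections are assumed measurable.

Two identities explain the results:
$$\hat\tau_w-\tau_n(\beta)=B_w(\tilde\beta)-B_w(\tilde\beta-\beta)+\langle w,\varepsilon\rangle_n,\tag{4}$$
$$\|w\|_n^2=\|w-\alpha\|_n^2+2B_w(\alpha)+\{2\tau_n(\alpha)-\|\alpha\|_n^2\}.\tag{5}$$
Selection makes the first term in (4) small. If the selected weights stay away from $\alpha$, the second term passes on the pilot's error. By (5), weights can have a smaller norm than $\alpha$ only by being biased at the regression $\alpha$. A simulation that never varies in that direction need not detect this.

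### 3.2 Asymptotics of double smoothing

Assumptions (A1)–(A3) are listed in the Appendix. They require a covariate density on $[0,1]$, twice continuously differentiable curves, and a fine grid of bandwidths from about $n^{-1/2}$ to $\infty$. The pilot is local linear, with possibly data-dependent bandwidths $g_0,g_1$ of exact order $n^{-1/5}$. This is the order that cross-validation gives (Li and Racine, 2004).

The weights $w_h$ have population versions $\omega_h$, $h\in[0,\infty]^2$, defined in the Appendix, with $\omega_0=\alpha$. Put
$$V(h)=\|\omega_h\|^2,\qquad b_h(\phi)=\langle\omega_h-\alpha,\phi\rangle,\qquad \kappa_2=\int v^2K(v)\,dv .$$

**Theorem 1.** *Assume (A1)–(A3), and let $\hat h$ be selected by double smoothing.*

*(i) If $V(h)>V(0)$ for every $h\neq0$ with $b_h(\beta)=0$, then $\hat\tau_{\hat h}$ is efficient.*

*(ii) Suppose $b_h(\beta)$ takes both signs along a continuous path in $(0,\infty]^2$ on which $V\le\bar V<V(0)$. Then $\hat h$ converges in probability to the set $\{h:b_h(\beta)=0,\ V(h)\le\bar V\}$, which excludes zero, and*
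$$\hat\tau_{\hat h}-\tau=-\frac{\kappa_2}{2}\,b_{\hat h}\big((g_0^2\beta_0'',\,g_1^2\beta_1'')\big)+o_p(n^{-2/5}).$$

*(iii) Suppose neither $1/p_0$ nor $1/p_1$ is affine. Then there is a nonempty open set of $\beta\in C^2[0,1]^2$ for which (ii) applies and, with probability tending to one, both selected bandwidths are bounded away from zero and*
$$\hat\tau_{\hat h}-\tau\le-\kappa_2(g_0^2+g_1^2)/5 .$$

Part (iii) covers every nonconstant linear logistic propensity score. On that open set, any interval centred at $\hat\tau_{\hat h}$ with length $O_p(n^{-1/2})$ has coverage tending to zero. Meanwhile the estimated MSE is below the efficient value $\sigma^2\|\alpha\|^2/n$. Parts (i) and (ii) leave out only ties in $V$ and zeros of the bias without a sign change.

The proof also describes the minimizer of the exact MSE. It is $O_p(n^{-1/2}\log n)$ in case (i), because of a boundary term in the variance, and it does not tend to zero in case (ii). So the optimal bandwidth order $n^{-2/5}$, which Häggström and de Luna derived from interior expansions, holds in neither case.

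### 3.3 Estimating MSEs with an arbitrary pilot

In this subsection $x$ is uniform on $[0,1]^d$, the errors are normal, and $\mathcal B$ is the set of pairs whose components have Hölder norm of order $s>0$ at most one. The pilot may be any randomized function of the sample and of an independent sample of the same size. It may use $p_1$, $\sigma$ and $s$, but it is fitted without reference to the library. Let
$$r_n\ge n^{-s/(2s+d)},\qquad r_n^2\log n\to0,\qquad \eta_n=(nr_n^2)^{-s/d}.$$

**Theorem 2.** *(a) Suppose that $\sqrt n\,\eta_n\to\infty$ and that $\Pr_\beta(|\tilde\beta-\beta|_n\le r_n)\ge0.9$ for all $\beta\in\mathcal B$. Let $\Phi$ be a finite-dimensional space of bounded pairs with $\alpha\notin\Phi$. Let $\nu>0$ and the law $Q$ on $\Phi$ depend on the data in any way. Let $w^\circ$ be any weights, determined by the design, with $\|w^\circ-\alpha\|_n\to0$ in probability.*

*Then there is $c>0$ with the following property. For all large $n$ there are $\beta\in\mathcal B$ and a library, consisting of $w^\circ$ and one line segment of weights determined by the design, for which the minimizer $\hat w$ of (3) satisfies*
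$$\Pr\nolimits_\beta\big(|\hat\tau_{\hat w}-\tau|\ge c\,\eta_n\big)\ge1/3 .$$

*(b) There is a pilot with $|\tilde\beta-\beta|_n=O_p(r_n)$ for which double smoothing has error $O_p(\eta_n+n^{-1/2})$, uniformly over $\mathcal B$. This holds for every library of weights, determined by the design, that lies in a space of bounded dimension, has $\sup\|w\|_n=O_p(1)$, and contains some $w^\circ$ with $B_{w^\circ}(\beta)=O_p(n^{-1/2})$.*

At the minimax rate $r_n\asymp n^{-s/(2s+d)}$ we have $\eta_n\asymp r_n$. The selected estimate of a scalar is then no better than the estimate of the whole curve.

For root-$n$ selection from all libraries, the pilot's squared error must be at least of order $n^{d/(2s)-1}$, which is polynomially worse than optimal. If $s\le d/2$, no pilot with $r_n^2\log n\to0$ is adequate. Adding constant effects to the pilot corresponds to $\Phi=\mathbb R^2$, which omits $\alpha$ whenever the propensity score is not constant.

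### 3.4 A valid criterion

We return to the general model of Section 2, and allow $\beta$ and the library to depend on $n$. A candidate is now any measurable map $T:\mathbb R^n\to\mathbb R$ of the outcomes, which may depend on the design. Let $\tilde\alpha$ be a pilot for $\alpha$. Simulate
$$y^*=\tilde\beta+t\tilde\alpha+\sqrt n\,\nu\,\xi,\qquad t\sim N(0,1),\quad \xi\sim N(0,I_n),$$
with $t$ and $\xi$ independent. Let $\hat T$ minimize, up to $o(1/n)$,
$$\widehat M(T)=E^*\{T(y^*)-\tau_n(\tilde\beta+t\tilde\alpha)\}^2 .$$
For a linear candidate this equals
$$\widehat M(w)=\nu^2\|w\|_n^2+B_w(\tilde\beta)^2+B_w(\tilde\alpha)^2,\tag{6}$$
the average MSE in the two designs $\tilde\beta\pm\tilde\alpha$. Define the computable excess
$$\Delta(T)=\widehat M(T)-\frac{\nu^2\tau_n(\tilde\alpha)^2}{\|\tilde\alpha\|_n^2+\nu^2}.$$
The reported estimate is
$$\hat\tau=\tfrac12\{\hat T(y+\zeta)+\hat T(y-\zeta)\},\qquad \zeta=t'\tilde\alpha+(n\nu^2-\tilde\sigma^2)^{1/2}\xi'.$$
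Here $(t',\xi')$ is a fresh copy of $(t,\xi)$, and $\tilde\sigma^2=\sigma^2+O_p(n^{-1/6})$ is a further pilot. If the winner is linear, $\hat\tau$ is just $\hat T(y)$, and neither $\zeta$ nor $\tilde\sigma$ is needed.

We assume the following.

**(B)** The sequence $\nu$ is deterministic with $n^{-1/3}\le\nu=o(n^{-1/4})$. Both $e=\tilde\beta-\beta$ and $e=\tilde\alpha-\alpha$ satisfy $\|e\|_n=O_p(\nu)$ and $B_\alpha(e)=o_p(n^{-1/2})$.

For pilots fitted on an independent sample, (B) follows from $\|e\|=O_p(\nu)$. This is the familiar rate condition of Chernozhukov et al. (2018). Call a linear candidate $w^\circ$ *good* if
$$\nu\|w^\circ-\alpha\|_n+|B_{w^\circ}(\beta)|+|B_{w^\circ}(\alpha)|=o_p(n^{-1/2}).$$

**Theorem 3.** *Assume (B). If the library contains a good candidate, then $\Delta(\hat T)=o_p(1/n)$. Whenever $\Delta(\hat T)=o_p(1/n)$, the estimator $\hat\tau$ is efficient in each of the following cases.*

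*(a) The errors are independent of the design, pilots and library. The library is otherwise arbitrary.*

*(b) The library consists of at most $\exp\{O(n\nu^2)\}$ linear estimators determined by the design. The pilots may use the same outcomes.*

*If moreover the winner is linear, its exact MSE satisfies $nM(\hat w)\to\sigma^2\|\alpha\|^2$ in probability.*

In case (a) one can split the sample in halves, exchange their roles and average. This gives (1) for the full sample.

**Corollary 1.** *Assume (A1)–(A3). Obtain $\tilde\alpha$ from a local linear regression of $z$ on $x$ with bandwidth of order $n^{-1/5}$, and take $\nu=n^{-1/3}$. Then the bandwidths minimizing (6) give an efficient imputation estimator for every $\beta\in C^2[0,1]^2$.*

**Corollary 2.** *In the model of Section 3.3, let $s>d/2$ and let $p_1$ be known. Let the pilot come from an independent sample, with $\sup_{\mathcal B}E\|\tilde\beta-\beta\|^2=O(n^{-2s/(2s+d)})$. Define good candidates using the sequence $\max(n^{-1/3},n^{-s/(2s+d)})$. For a finite-dimensional space $\Phi$ of bounded pairs, the following are equivalent.*

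1. *$\alpha\in\Phi$.*
2. *One can choose $\nu$ and a law $Q$ on $\Phi$ so that minimizing (3) is efficient for every sequence in $\mathcal B$ and every sequence of libraries of linear estimators, determined by the design, that contain a good candidate.*

## 4 Conclusion

The validity of a simulation used for selection depends on the direction in which it varies. Making a single fitted world more accurate does not secure validity, whereas varying it along the inverse propensity weights does.

This separates the two variants of synth-validation, in their fixed-design, squared-error form. One adds constants to the fitted curves and is subject to Theorem 2. The other makes the smallest least squares change that produces a prescribed effect. In the population that change is a multiple of $\alpha$, the direction required by Theorem 3.

The results are first order and assume strong overlap and a simulation with fixed design. The library in Theorem 2 changes with $n$, while the failure in Theorem 1 occurs in a fixed model. The estimator in Theorem 3 is asymptotically equivalent to augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994). The theorem thus shows that selection reaches the efficiency bound. Finite-sample performance is not studied here.

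## Appendix

The letters $c$ and $C$ denote positive constants. We use repeatedly that, for any $N$ vectors $v$ determined by the design, the sub-Gaussian tail bound gives simultaneously
$$|\langle v,\varepsilon\rangle_n|\le\|v\|_n\,O_p\big(\{\log(2N)/n\}^{1/2}\big).\tag{7}$$

### A.1 Local linear weights

**(A1)** $K$ is a symmetric density, twice continuously differentiable on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere. The tricube kernel qualifies.

**(A2)** $x$ has a positive Lipschitz density $f$ on $[0,1]$, and $p_1,\beta_0,\beta_1\in C^2[0,1]$.

**(A3)** All bandwidths lie in $\mathcal H_n=\{n/k:k=0,1,\dots,\lfloor n^{3/2}\rfloor\}$. Both $n^{1/5}g_j$ and its reciprocal are $O_p(1)$.

For scalar $h\in(0,\infty]$ put $\bar h=\min(h,1)$, $k_h(v)=K(v/h)/\bar h$ and $q_h(v)=(1,v/\bar h)^T$. Define
$$G_{jh}(x)=\int_0^1(k_hq_hq_h^T)(u-x)\,p_j(u)f(u)\,du,$$
$$L_{jh}(x,u)=(1,0)\,G_{jh}(x)^{-1}(k_hq_h)(u-x),\qquad \omega_{jh}(u)=\int_0^1L_{jh}(x,u)f(x)\,dx,$$
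and $\omega_{j0}=1/p_j$. Hats indicate that $p_jf\,du$ and $f\,dx$ are replaced by $n^{-1}\sum_{z_i=j}\delta_{x_i}$ and $n^{-1}\sum_i\delta_{x_i}$. Then
$$\hat\beta_j^h(x)=n^{-1}\sum_{z_i=j}\hat L_{jh}(x,x_i)y_i .$$
For a pair $h$ we have $w_h=(-\hat\omega_{0h_0},\hat\omega_{1h_1})$. We set $\omega_h=(-\omega_{0h_0},\omega_{1h_1})$ and $|h|=\max(h_0,h_1)$.

*Uniform bounds.* The eigenvalues of $G_{jh}(x)$ stay in a compact subset of $(0,\infty)$, because $[0,1]$ contains an interval of length $\bar h/2$ with endpoint $x$. The summands of $\hat G_{jh}(x)$, and the variables $L_{jh}(x_i,u)$, have size and variance $O(1/\bar h)$. Their Lipschitz constants in $x$ and $u$ are polynomial in $n$.

Apply Bernstein's inequality with a union bound over $\mathcal H_n$ and a polynomial grid. With probability tending to one, uniformly in all arguments, at most $Cn\bar h$ observations lie within $h$ of any point, and
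$$\|\hat G_{jh}-G_{jh}\|+|\hat\omega_{jh}-\omega_{jh}|\le C\Big(\frac{\log n}{n\bar h}\Big)^{1/2},\qquad |\partial_x^m\hat L_{jh}(x,u)|\le\frac{C\,1\{|x-u|\le h\}}{\bar h^{1+m}}\tag{8}$$
for $m=0,1,2$. In particular, all weights are bounded.

For $x\in[h,1-h]$ we have $G_{jh}(x)=p_j(x)f(x)\operatorname{diag}(1,\kappa_2)+O(h)$. Hence $\omega_{jh}=1/p_j+O(h)$ on $[2h,1-2h]$. It follows that $h\mapsto\omega_h$ is continuous on $[0,\infty]^2$ in the norm $\|\cdot\|$. By (8) and Hoeffding's inequality, for each fixed bounded $\phi$,
$$\sup_{h\in\mathcal H_n^2}\big\{|B_{w_h}(\phi)-b_h(\phi)|+\big|\|w_h\|_n^2-V(h)\big|\big\}=o_p(1).\tag{9}$$
The smoother reproduces affine functions, so Taylor's formula and (8) give
$$|B_{w_h}(\phi)|\le C|h|^2\|\phi''\|_\infty.\tag{10}$$
Let $w^\circ$ use the smallest bandwidth in both groups. The preceding bounds give
$$\|w^\circ-\alpha\|_n^2=O_p(n^{-1/2}\log n),\qquad |B_{w^\circ}(\beta)|+|B_{w^\circ}(\alpha)|=O_p(1/n).\tag{11}$$

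*The pilot.* Write $e=\tilde\beta-\beta=m+\rho$, where $\rho$ is the smoother applied to the errors. Reproduction of affine functions and (8) give $m_j=O(g_j^2)$ and $m_j'=O(g_j)$ uniformly. Bernstein's inequality for the local second moment also gives
$$m_j=g_j^2\{\kappa_2\beta_j''/2+o_p(1)\}\quad\text{uniformly on }[g_j,1-g_j].$$
By (7) and (8), applied over $\mathcal H_n$ and a polynomial grid of $x$, the functions $\rho_j$ and $\rho_j'$ are uniformly of orders $\{\log n/(ng_j)\}^{1/2}$ and $\{\log n/(ng_j^3)\}^{1/2}$.

Next, $B_\alpha(e)=\int e_1\,dU_1-\int e_0\,dU_0$, where
$$U_j(t)=n^{-1}\sum_i\big(1\{z_i=j\}/p_j(x_i)-1\big)1\{x_i\le t\}.$$
Kolmogorov's maximal inequality, given the covariates, yields $\sup|U_j|=O_p(n^{-1/2})$. Integrating by parts, we obtain
$$\|e\|_\infty=O_p(n^{-2/5}\sqrt{\log n}),\qquad B_\alpha(e)=O_p(n^{-7/10}\sqrt{\log n}).\tag{12}$$

For fixed $(h,g)$, (8) shows that $B_{w_h}(\rho)=\langle v,\varepsilon\rangle_n$ for a vector $v$ with bounded entries determined by the design. By (7), this is $O_p(\sqrt{\log n/n})$ uniformly in $(h,g)$. The boundary strips contribute $O(g_0^3+g_1^3)$ to $B_{w_h}(m)$. With (9) this gives, uniformly in $h$,
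$$B_{w_h}(e)=\frac{\kappa_2}2\,b_h\big((g_0^2\beta_0'',g_1^2\beta_1'')\big)+o_p(n^{-2/5}).\tag{13}$$

*The boundary.* We claim that for some $c,h_*>0$, with probability tending to one,
$$\|w_h-\alpha\|_n^2\ge c|h|\quad\text{for all }h\in\mathcal H_n^2\text{ with }|h|\le h_*.\tag{14}$$
Put $s_k(t)=\int_{-t}^\infty r^kK(r)\,dr$. As scalar $h\to0$, uniformly for $v\in[1,2]$,
$$p_j(0)\,\omega_{jh}(hv)\to\Omega(v)=\int_0^\infty K(v-t)\,\frac{s_2(t)-s_1(t)(v-t)}{s_0(t)s_2(t)-s_1(t)^2}\,dt .$$
The fraction equals one for $t\ge1$. Let $v\uparrow2$, take $v-1<t<1$, and put $\mu=1-s_0(t)>0$. Then $s_1=\mu+o(\mu)$, $s_2=\kappa_2-\mu+o(\mu)$ and $v-t\to1$. The fraction is therefore
$$1+\mu(1-1/\kappa_2)+o(\mu)<1 .$$
So $\Omega$ is bounded away from one on some interval $I\subset(1,2)$. By Bernstein's inequality, each group has at least $cnh$ observations in $hI$, for all small $h\in\mathcal H_n$. Together with (8), this proves (14).

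### A.2 Proof of Theorem 1

Write $\hat w=w_{\hat h}$. By (9) and (12), $B_{w_h}(\tilde\beta)=b_h(\beta)+o_p(1)$ uniformly.

*(i)* Put $\delta_n=n^{-3/10}\log^2n$. By (2), (11) and (12), $nB_{w^\circ}(\tilde\beta)^2=O_p(\delta_n)$. Comparing $\hat w$ with $w^\circ$ gives $V(\hat h)\le V(0)+o_p(1)$ and $b_{\hat h}(\beta)=o_p(1)$. The hypothesis and compactness then imply $\hat h\to0$.

The same comparison, with (5) and (10), gives
$$\|\hat w-\alpha\|_n^2\le C|\hat h|^2+O_p(\delta_n).$$
By (14), both $|\hat h|$ and $\|\hat w-\alpha\|_n^2$ are $O_p(\delta_n)$. Hence $B_{\hat w}(\beta)=O_p(\delta_n^2)=o_p(n^{-1/2})$. By (7), $\langle\hat w-\alpha,\varepsilon\rangle_n=o_p(n^{-1/2})$. This proves (1).

For the minimizer of the exact MSE, the same argument applies with $\delta_n=n^{-1/2}\log n$.

*(ii)* Approximate the path by a chain of neighbouring grid points. With probability tending to one, $B_{w_h}(\tilde\beta)$ changes sign along the chain. Near the path the bandwidths are bounded away from zero and the local Gram matrices are well conditioned. Neighbouring values of $K(v/h_j)$ differ by $O(1/n)$, so neighbouring values of $B_{w_h}(\tilde\beta)$ differ by $O_p(1/n)$.

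Some point of the chain thus has estimated bias $O_p(1/n)$, and therefore
$$\sigma^2\|\hat w\|_n^2+nB_{\hat w}(\tilde\beta)^2\le\sigma^2\bar V+o_p(1).$$
Convergence to the stated set follows from (9) and compactness. The argument so far applies equally with $\beta$ in place of $\tilde\beta$.

In (4), the first term is $O_p(n^{-1/2})$ and the last is $O_p(\sqrt{\log n/n})$. Also $\tau_n(\beta)-\tau=O_p(n^{-1/2})$. Now (13) gives the expansion.

*(iii)* Write $\infty$ for $(\infty,\infty)$. The pair $\omega_\infty$ is affine, and every $b_h$ vanishes on affine pairs. Hence
$$V(h)=V(\infty)+\|\omega_h-\omega_\infty\|^2 .$$
Write $b_h(\phi)=\ell_{0h_0}(\phi_0)+\ell_{1h_1}(\phi_1)$. Since $1/p_j$ is not affine, $\ell_{j\infty}$ is integration against a nonzero continuous function. Let $k$ be the least integer with $\ell_{j\infty}(x^k)\ne0$. A suitable linear combination $\beta_j^\circ$ of $x^k$ and $x^{k+2}$ satisfies
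$$\ell_{j\infty}(\beta_j^\circ)=0,\qquad \ell_{j\infty}\big((\beta_j^\circ)''\big)=1 .$$

Choose $\gamma>0$ so small that $\ell_{jh_j}((\beta_j^\circ)'')\ge3/4$, for both $j$, on the compact set
$$\mathcal N=\{h:\|\omega_h-\omega_\infty\|^2\le2\gamma\}.$$
Since $\ell_{j0}=0$, neither bandwidth vanishes on $\mathcal N$. In particular, $V(\infty)+2\gamma<V(0)$. Let $h'=(\infty,h_1')$, where $h_1'$ is the largest value with $\|\omega_{h'}-\omega_\infty\|^2=\gamma$. On the path from $h'$ to $\infty$ we have $V\le\bar V:=V(\infty)+\gamma$.

The functionals $b_{h'}$ and $b_\infty$ agree and are nonzero on the control component, and they differ on the treated component. They are therefore linearly independent on $C^2[0,1]^2$. Since $b_\infty(\beta^\circ)=0$, there are $\beta$ arbitrarily near $\beta^\circ$ with $b_{h'}(\beta)b_\infty(\beta)<0$.

Consider the set of $\beta$ that satisfy this inequality and have $\ell_{jh_j}(\beta_j'')>1/2$ on $\mathcal N$ for both $j$. It is open and nonempty. For such $\beta$, part (ii) applies and $\Pr(\hat h\in\mathcal N)\to1$. The expansion in (ii) gives the stated bound. ∎

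### A.3 Proof of Theorem 2

*(a)* We construct two libraries and show that their selected estimates are far apart.

**Step 1: the prior.** For a large constant $A$, divide the cube into $J=N^d$ equal cells, where $N=\lceil(Anr_n^2)^{1/d}\rceil$. Fix a nonzero smooth bump with values in $[0,1]$ and compact support in the open unit cube. Let $\psi_k$ have control component zero and treated component equal to this bump rescaled to cell $k$.

Choose $u=(u_0,0)\in\mathcal B$, with $u_0$ a nonzero polynomial, orthogonal to $\Phi$ and to $\alpha$. This imposes only finitely many linear constraints. With independent uniform signs $\xi_k$, put
$$a=\sum_k\xi_k\psi_k,\qquad \eta=c_0N^{-s},\qquad \beta=u+\eta a .$$
For small $c_0$ we have $\beta\in\mathcal B$ and $\eta\le r_n$. For fixed $A$ we have $\eta\asymp\eta_n$.

Probabilities below include the signs, and the constants $C$ and $c_1$ do not depend on $A$. Since $J\log n=o(n)$, we may work on the event that every cell contains at most $2n/J$ points from each sample.

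**Step 2: the libraries.** Let $\Pi$ be the population projection on $\Phi$. Let $R$ be the sample projection on the orthogonal complement of $\Phi$. Let $\bar w\in\Phi$ solve $B_{\bar w}(\phi)=0$ for all $\phi\in\Phi$. The law of large numbers gives $\bar w\to\Pi\alpha$.

Put $\theta=(\|\alpha\|-\|\Pi\alpha\|)/3>0$. The two libraries consist of $w^\circ$ and, respectively, the segments
$$w^\pm_\lambda=\bar w+\lambda Ru\pm\theta Ra,\qquad |\lambda|\le\theta .$$
All weights on the segments have zero bias on $\Phi$. With probability tending to one, all have a smaller norm than $w^\circ$.

Orthogonality gives $\|Ru-u\|_n=O_p(n^{-1/2})$. Bessel's inequality gives
$$E_\xi\|a-Ra\|_n^2\le\dim(\Phi)\max_k\|\psi_k\|_n^2\to0 .$$
Hence $\|Ra\|_n^2\ge c_1>0$ with probability tending to one.

**Step 3: the pilot misses $a$.** Put $v=R\tilde\beta-u$, which is a function of the data and the pilot's randomization. Since $\langle a,u\rangle_n=0$, we have $\langle Ra,\tilde\beta\rangle_n=\langle a,v\rangle_n$. On the event $|\tilde\beta-\beta|_n\le r_n$ we have $\|v\|_n\le3r_n$, apart from an event of vanishing probability.

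Given the data, the signs are independent. Let $m_k$ be their conditional means. Put $\Lambda_k=\eta^2\sum_i\psi_{k,i}^2/\sigma^2$, summing over both samples. For standard normal $Z$, given the designs,
$$Em_k^2=E(m_k\xi_k)=E\tanh(\Lambda_k+\sqrt{\Lambda_k}Z)\le\Lambda_k\le Cn\eta^2/J,$$
because $\tanh$ is odd and 1-Lipschitz. The $\psi_k$ have disjoint supports, so
$$E\{\langle a,v\rangle_n^2\mid\text{data}\}\le\Big(\sum_km_k^2\|\psi_k\|_n^2+\max_k\|\psi_k\|_n^2\Big)\|v\|_n^2 .$$
Consequently
$$E\big[\langle a,v\rangle_n^2\,1\{\|v\|_n\le3r_n\}\big]\le Cr_n^2(n\eta^2+1)/J\le C(\eta^2+1/n)/A .$$
Since $n\eta^2\to\infty$, Markov's inequality shows that with probability at least $0.85-o(1)$,
$$|\tilde\beta-\beta|_n\le r_n,\qquad |\langle a,v\rangle_n|\le C\eta/\sqrt A.\tag{15}$$

**Step 4: the selections.** Work on the event (15). The estimated bias of $w^\pm_\lambda$ is $F_\pm+\lambda D$, where
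$$D=\langle Ru,\tilde\beta\rangle_n=\|u\|^2+o_p(1),\qquad F_\pm=B_{\bar w}(\tilde\beta)\pm\theta\langle a,v\rangle_n=o_p(1).$$
Here we used $B_{\bar w}(u)\to\langle\Pi\alpha-\alpha,u\rangle=0$. Each segment therefore contains a point with zero estimated bias. That point beats $w^\circ$ for every $\nu>0$ and every $Q$.

The criterion is quadratic on each segment. Its minimizer $\hat\lambda_\pm$ is the projection on $[-\theta,\theta]$ of
$$-\frac{F_\pm D\pm\nu^2\theta\langle Ru,a\rangle_n}{D^2+\nu^2\|Ru\|_n^2}.$$
Since $\langle Ru,a\rangle_n=O_p(n^{-1/2})$, it follows, uniformly in $\nu$, that
$$|\hat\lambda_+-\hat\lambda_-|\le C\eta/\sqrt A+O_p(n^{-1/2}).$$
The two selected estimates differ by
$$(\hat\lambda_+-\hat\lambda_-)\langle Ru,y\rangle_n+2\theta\langle Ra,y\rangle_n .$$
Here $\langle Ru,y\rangle_n\to\|u\|^2$ and $\langle Ra,y\rangle_n=\eta\|Ra\|_n^2+O_p(n^{-1/2})$. For $A$ large, the difference is at least $\theta c_1\eta$ with probability at least $2/3$.

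For one of the two libraries, the error is thus at least $\theta c_1\eta/2$ with probability at least $1/3$. The same holds for some fixed value of the signs.

*(b)* In each group, fit polynomials of degree $\lfloor s\rfloor$ by least squares on $J\asymp nr_n^2$ equal cells. Let $\mathcal S$ be this space of pairs and $P$ the sample projection on it. Since $J\log n=o(n)$, Bernstein's inequality for the cell Gram matrices gives $|\phi|_n\le C\|\phi\|_n$ on $\mathcal S$ with probability tending to one.

Write $\tilde\beta-\beta=m+P\varepsilon$. Taylor approximation gives $|m|_n=O_p(\eta_n)$, and $|P\varepsilon|_n^2=O_p(J/n)$. So the pilot has error $O_p(r_n)$.

The restriction of $B_w$ to $\mathcal S$ is represented by a vector $v_w\in\mathcal S$. This vector is affine in $w$ and satisfies $\|v_w\|_n\le\|w\|_n+C$. The vectors $w$ and $v_w$ thus range over bounded subsets of spaces of bounded dimension. Hence $\langle w,\varepsilon\rangle_n$ and $B_w(P\varepsilon)=\langle v_w,\varepsilon\rangle_n$ are uniformly $O_p(n^{-1/2})$.

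It follows that $\sup_w|B_w(\tilde\beta-\beta)|=O_p(\eta_n+n^{-1/2})$. The quantity $|B_{\hat w}(\tilde\beta)|\le\widehat M(w^\circ)^{1/2}$ has the same order. Apply (4). ∎

### A.4 Proof of Theorem 3

**Step 1: the best estimator in the simulation.** The simulation is a normal linear model in $t$. The posterior mean of its target is
$$T_B(y^*)=\tau_n(\tilde\beta)+\langle\hat\alpha,y^*-\tilde\beta\rangle_n,\qquad \hat\alpha=\hat c\,\tilde\alpha,\qquad \hat c=\frac{\tau_n(\tilde\alpha)}{\|\tilde\alpha\|_n^2+\nu^2}.$$
Its risk is the term subtracted in the definition of $\Delta$. Hence, for every candidate,
$$\Delta(T)=E^*\{T(y^*)-T_B(y^*)\}^2.\tag{16}$$
For a linear candidate this becomes
$$\Delta(w)=B_w(\tilde\beta)^2+\nu^2\|w-\hat\alpha\|_n^2+\{B_w(\tilde\alpha)+\hat c\nu^2\}^2.\tag{17}$$
By (B),
$$\tau_n(\tilde\alpha)=\langle\alpha,\tilde\alpha\rangle_n-B_\alpha(\tilde\alpha)=\|\tilde\alpha\|_n^2+O_p(\nu).$$
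Thus $\hat c=1+O_p(\nu)$ and $\|\hat\alpha-\alpha\|_n=O_p(\nu)$.

For a good candidate, (2) and (B) show that $B_{w^\circ}(\tilde\beta)$ and $B_{w^\circ}(\tilde\alpha)$ are $o_p(n^{-1/2})$. As $\nu^2=o(n^{-1/2})$, (17) gives $\Delta(w^\circ)=o_p(1/n)$. The same then holds for $\hat T$.

**Step 2: linear winners and case (b).** From now on, let $e=\tilde\beta-\beta$. If the winner is linear, (17) gives
$$|B_{\hat w}(\tilde\beta)|+\nu\|\hat w-\alpha\|_n=o_p(n^{-1/2}).$$
Therefore
$$B_{\hat w}(\beta)=B_{\hat w}(\tilde\beta)-\langle\hat w-\alpha,e\rangle_n-B_\alpha(e)=o_p(n^{-1/2}),$$
and $\|\hat w-\alpha\|_n\to0$. This proves the claim about $M(\hat w)$.

In case (b), (7) gives $\langle\hat w-\alpha,\varepsilon\rangle_n=O_p(\nu\|\hat w-\alpha\|_n)=o_p(n^{-1/2})$. So (1) holds.

**Step 3: comparing real and simulated data in case (a).** Condition on the design, pilots and library, which fixes $\hat T$. Let $\mathbb P^*$ be the law of $y^*$, and let $\mathbb P$ be the common law of $y+\zeta$ and $y-\zeta$. We show that $\mathrm{KL}(\mathbb P\|\mathbb P^*)=O_p(1)$.

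Put $S^2=n\nu^2$ and $\varsigma^2=S^2-\tilde\sigma^2$. Both laws are convolutions with the law of $t\tilde\alpha$, and convolution cannot increase the divergence. Since the errors have mean zero,
$$\mathrm{KL}(\mathbb P\|\mathbb P^*)\le n\,\mathrm{KL}\big(\varepsilon_1+\varsigma Z\,\|\,N(0,S^2)\big)+\frac{\|e\|_n^2}{2\nu^2},$$
where $Z$ is an independent standard normal variable. The last term is $O_p(1)$.

For the first term we use moment matching, as in Wu and Yang (2020). Relative to the standard normal law, $Z+\varepsilon_1/\varsigma$ has density
$$\sum_k\frac{E(\varepsilon_1^k)\,H_k}{k!\,\varsigma^k},$$
where the $H_k$ are the Hermite polynomials, with squared norms $k!$. Sub-Gaussianity gives $\{E(\varepsilon_1^k)\}^2\le C^kk!$, so the series converges in $L_2$ for large $\varsigma$.

The same expansion holds with $\varepsilon_1$ replaced by a $N(0,\tilde\sigma^2)$ variable, and that relative density is at least $\varsigma/S$. Subtracting the two expansions gives
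$$\mathrm{KL}\le\chi^2\le\frac S\varsigma\Big\{\frac{(\tilde\sigma^2-\sigma^2)^2}{2\varsigma^4}+4\sum_{k\ge3}\Big(\frac C{\varsigma^2}\Big)^k\Big\}=O_p(1/n),$$
because $S^2\ge n^{1/3}$. This proves the claim.

**Step 4: conclusion of case (a).** Fix $\delta>0$ and let $\mathcal E=\{|\hat T-T_B|>\delta/\sqrt n\}\subset\mathbb R^n$. By (16), $\mathbb P^*(\mathcal E)\le n\Delta(\hat T)/\delta^2=o_p(1)$. The entropy inequality gives
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P^*)+\log2}{\log\{1/\mathbb P^*(\mathcal E)\}}=o_p(1).$$
So $\hat T(y\pm\zeta)=T_B(y\pm\zeta)+o_p(n^{-1/2})$. Since $T_B$ is affine, $\hat\tau=T_B(y)+o_p(n^{-1/2})$. Finally,
$$T_B(y)-\tau_n(\beta)-\langle\alpha,\varepsilon\rangle_n=-B_\alpha(e)-\langle\hat\alpha-\alpha,e\rangle_n+\langle\hat\alpha-\alpha,\varepsilon\rangle_n .$$
The three terms on the right are $o_p(n^{-1/2})$, $O_p(\nu^2)$ and $O_p(\nu n^{-1/2})$. This proves (1). ∎

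### A.5 Proofs of the corollaries

*Corollary 1.* The proof of (12) applies to the regression of $z$ on $x$, whose errors are bounded, centred and independent given the covariates. As $p_0$ and $p_1$ are bounded away from zero, the same bounds hold for $\tilde\alpha-\alpha$. So (B) holds with $\nu=n^{-1/3}$. By (11), the smallest bandwidths give a good candidate. The library has $O(n^3)$ members, and Theorem 3(b) applies. ∎

*Corollary 2.* If $\alpha\in\Phi$, take $\tilde\alpha=\alpha$, let $Q$ be uniform on $\{\pm\alpha\}$, and put $\nu=\max(n^{-1/3},n^{-s/(2s+d)})$. This is $o(n^{-1/4})$ because $s>d/2$. Theorem 3(a) applies.

Suppose $\alpha\notin\Phi$. By Markov's inequality, the pilot meets the hypothesis of Theorem 2(a) with $r_n=Cn^{-s/(2s+d)}$. That theorem contradicts efficiency, provided there is one $w^\circ$ that is good for all of $\mathcal B$.

To construct it, let $\mathcal S$ be spanned by $\alpha$ and the piecewise polynomials on $J$ cells. Let $J\to\infty$, with $J\le\log n$, so slowly that $\|\phi\|_n/\|\phi\|\to1$ in probability uniformly on $\mathcal S\setminus\{0\}$. Let $w^\circ$ be the vector nearest to $\alpha$ with $B_{w^\circ}=0$ on $\mathcal S$. In particular, $B_{w^\circ}(\alpha)=0$.

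Expanding in an orthonormal basis of $\mathcal S$ gives $\|w^\circ-\alpha\|_n=O_p(\sqrt{J/n})$. Approximating $\beta$ in $\mathcal S$ and using (2) gives, uniformly over $\mathcal B$,
$$B_{w^\circ}(\beta)=O_p(J^{1/2-s/d}n^{-1/2})=o_p(n^{-1/2}).$$
Hence $w^\circ$ is good. ∎
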